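\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand\TT{\mathbb T}
\newcommand\RR{\mathbb R}
\newcommand\ZZ{\mathbb Z}
\newcommand\CC{\mathbb C}
\newcommand\JJ{\mathbb J}
\newcommand\cC{\mathcal C}
\newcommand\cI{\mathcal I}
\newcommand\cK{\mathcal K}
\newcommand\cM{\mathcal M}
\newcommand\cT{\mathcal T}
\newcommand\ii{\mathrm i}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}

\title[Gradient Descent for Ergodic Mean Field Control]{Global Convergence of Stochastic Gradient Descent for Ergodic Mean Field Control, with Dimension-Free Complexity Bounds}
\author{Claude}
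\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the training of the neural network scheme of Carmona and Lauri\`ere for ergodic mean field control on the torus. The network represents the logarithm of the invariant density, and the loss is not convex. The known error bounds leave open whether stochastic gradient descent finds a good network.

We prove that it does, for smooth monotone interactions of any size and trigonometric networks whose output weights are trained. At infinite width the excess cost is at most $C/t$, where $C$ depends only on the oscillation of the cost. In each fixed dimension, the algorithm with finite width, step and batch reaches accuracy $\epsilon$ in $\epsilon^{-1-o(1)}$ operations.

We then remove the curse of dimensionality from the whole computation, for costs whose Fourier coefficients have a summable envelope. With random hidden weights and a warm-up of fixed length, accuracy $\epsilon$ costs $O(d\,\epsilon^{-4})$ operations up to logarithms. The constant depends neither on the dimension $d$ nor on the frequencies of the cost.
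\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the optimization error of a machine learning method for ergodic Mean Field Control (MFC). Carmona and Lauri\`ere \cite{CL} observed that, when the cost of the control is quadratic, the optimal state is a gradient diffusion whose invariant density has the form $e^h/\int e^h$. They proposed to take for $h$ a neural network, and to minimize the ergodic cost by Stochastic Gradient Descent (SGD) with uniform samples. They bounded the approximation error by $O(n^{-K/(3d)})$, for $n$ units and a solution of class $C^{K+1}$, and they bounded the Monte Carlo error. Two questions remain. Does the descent converge to the optimum? And can the method be efficient in high dimension, which is the reason for using it?

We answer both questions for interactions that are monotone in the sense of Lasry and Lions \cite{LL}. No smallness is required of the data, and nothing is assumed about the iterates.
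\begin{itemize}
\item The training flow at infinite width converges exponentially from every smooth initial condition. Started at zero, its excess cost is at most $C/t$ with an explicit constant independent of $d$ (Theorem~\ref{th:flow}).
\item The algorithm itself converges to the global optimum, without projection, clipping or penalty. In fixed dimension its complexity is $\epsilon^{-1-o(1)}$ (Theorem~\ref{th:sgd} and Corollary~\ref{co:cost}).
\item If the Fourier coefficients of the cost have a summable envelope, the approximation, estimation and optimization errors can all be bounded independently of $d$ (Theorem~\ref{th:free}). For this we draw the hidden weights at random and switch the cost on over a fixed number of iterations.
\end{itemize}
Without monotonicity the loss can have nondegenerate local minima that are not global.

Much of the related literature concerns Schr\"odinger ground states, which correspond to the case without interaction. Lu and Lu \cite{LuLu} obtain rates with dimension-free exponents for exact minimizers of the empirical energy. Abrahamsen et al.\ \cite{ADGL} prove that SGD reaches approximately stationary points. Dus and Ehrlacher \cite{DE} show that if the training of an infinitely wide network converges, then its limit is an eigenfunction, possibly an excited one. For control problems, approximation bounds of Barron type appear in \cite{FengLu}, and approximation and estimation bounds for random features in \cite{HFG}.

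Two global convergence results are closest to ours. Sirignano, Spiliopoulos and Cohen \cite{SSC} treat clipped gradient descent on the residual of a semilinear equation with bounded nonlinearity, in the limit of large width and time. Claisse, Conforti, Ren and Wang \cite{CCRW} study our type of functional on $\RR^d$, and prove exponential convergence of its gradient flow for the relative entropy, with a rate that may depend on $d$. Their flow is a natural gradient flow, and is semilinear in $h$. The ordinary gradient carries an extra factor equal to the density, so it degenerates where the density is small. The same difficulty arises for softmax policy gradient \cite{AKLM,Mei,CSS}, and we borrow from \cite{Mei} the idea of a \L ojasiewicz inequality whose constant involves the smallest probability. We also use the method of \cite{CDS,CCS} for holomorphic functions of infinitely many parameters, and the sampling argument of \cite{Barron,RR}. To our knowledge, no earlier result bounds the optimization error of the scheme of \cite{CL}, in any dimension.

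Section~\ref{se:model} presents the model and the identities that we need. Section~\ref{se:sgd} proves the convergence of the algorithm, and Section~\ref{se:free} the dimension-free complexity bound. Section~\ref{se:examples} contains examples.

\section{Ergodic Mean Field Control}
\label{se:model}

We work on $\TT^d=(\RR/2\pi\ZZ)^d$. Integrals and norms $\|\cdot\|_p$ refer to the uniform probability measure, $|\cdot|$ is the Euclidean norm, and $\|g\|_{C^1}=\|g\|_\infty+\|\nabla g\|_\infty$. The Poincar\'e and logarithmic Sobolev inequalities on the circle \cite{Weissler} tensorize. Hence, in every dimension,
\begin{equation}
\label{fo:lsi}
\Bigl\|u-\int u\Bigr\|_2\le\|\nabla u\|_2,
\qquad\text{and}\qquad
\int u^2\log u^2\le 2\|\nabla u\|_2^2\quad\text{if }\|u\|_2=1 .
\end{equation}

\subsection{The Model and its Ergodic Cost}
Given a continuous feedback $\phi$, the state solves $dX_t=(\phi+\nabla\tilde b)(X_t)\,dt+dW_t$. If $\nu$ is its invariant density, the ergodic cost is
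$$
\cC(\phi)=\int\Bigl(\frac12|\phi(x)|^2+\int\tilde f(x,y)\nu(y)\,dy+\ell(\nu(x))\Bigr)\nu(x)\,dx .
$$

\noindent\textbf{Standing assumption.} The functions $\tilde b$ and $\tilde f$ are of class $C^\infty$, and
$$
\iint\tilde f(x,y)\,\sigma(dx)\sigma(dy)\ge0
$$
for every signed measure $\sigma$ of zero mass. The local interaction is $\ell(r)=\beta_1\log r+\beta_2r^q$, with $\beta_1,\beta_2\ge0$ and $q>0$.

\medskip
The class analyzed in \cite{CL} has $\ell=0$. Its additional constant $b_0$ in front of the control is removed by rescaling the control and the cost. We allow $\ell\neq0$ in order to cover the numerical examples of that paper. Set
$$
U=\tfrac12\bigl(\Delta\tilde b+|\nabla\tilde b|^2\bigr),\qquad
G(x,y)=\tilde f(x,y)+\tilde f(y,x)+U(x)+U(y),\qquad \Psi(r)=r\ell(r),
$$
$$
Q(\sigma,\sigma')=\iint G\,d\sigma\,d\sigma',\qquad
F(\nu)=\tfrac12Q(\nu,\nu)+\int\Psi(\nu),\qquad
V_\nu=\int G(\cdot,y)\nu(y)\,dy+\Psi'(\nu).
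$$
The functional $F$ is convex on probability densities, and $V_\nu$ is its derivative. Write $b=\phi+\nabla\tilde b$. Invariance of $\nu$ means that $\int(\frac12\Delta g+b\cdot\nabla g)\nu=0$ for all smooth $g$. The choice $g=\tilde b$ gives
\begin{equation}
\label{fo:cost}
\cC(\phi)=\frac12\int|b|^2\nu+F(\nu).
\end{equation}
The feedback $\phi_h=\frac12\nabla h-\nabla\tilde b$ has invariant density $\nu_h=e^h/\int e^h$. Its cost is the loss of \cite{CL}:
$$
J(h)=\cC(\phi_h)=\tfrac18\,\cI(h)+F(\nu_h),\qquad \cI(h)=\int|\nabla h|^2\nu_h .
$$

\subsection{Optimality Conditions}
Writing $\nu=\nu_h$, define
$$
E_h=-\tfrac14\Delta h-\tfrac18|\nabla h|^2+V_\nu,\qquad
\bar E_h=\int E_h\,\nu=\tfrac18\cI(h)+\int V_\nu\,\nu .
$$
For a function $g$ let $\bar g=g-\int g\nu$. The derivative of $\nu_h$ in the direction $g$ is $\nu\bar g$. It follows that the $L^2$ gradient and the Hessian of $J$ are
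\begin{align}
J'(h)&=\nu\,(E_h-\bar E_h),\label{fo:grad}\\
J''(h)[g,g]&=\frac14\int|\nabla g|^2\nu+Q(\nu\bar g,\nu\bar g)+\int\Psi''(\nu)\nu^2\bar g^2+\int(E_h-\bar E_h)\,\bar g^2\nu .\label{fo:hess}
\end{align}
Only the last term of \eqref{fo:hess} can be negative.

\begin{proposition}
\label{pr:basic}
There is a smooth function $h^\star$ of mean zero such that $E_{h^\star}$ is a constant $\lambda$. The feedback $\phi^\star=\phi_{h^\star}$ minimizes $\cC$ among all continuous feedbacks.

Let $\nu^\star=\nu_{h^\star}$ and $V^\star=V_{\nu^\star}$, and let $\Gamma(h)=J(h)-J(h^\star)$ denote the excess cost. For smooth $h$, with $w=h-h^\star$ and $\nu=\nu_h$, we have
\begin{gather}
\Gamma(h)=\frac18\int|\nabla w|^2\nu+D(\nu),\qquad D(\nu):=F(\nu)-F(\nu^\star)-\int V^\star(\nu-\nu^\star)\ge0,\label{fo:gap}\\
\int E_h\,(\nu-\nu^\star)\ge\Gamma(h),\label{fo:convex}\\
\|\sqrt\nu-\sqrt{\nu^\star}\|_2^2\le 4e^{\osc h^\star}\,\Gamma(h).\label{fo:hellinger}
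\end{gather}
\end{proposition}

\begin{proof}
By Rellich's theorem and Fatou's lemma, $\frac12\|\nabla\psi\|_2^2+F(\psi^2)$ has a minimizer $\psi\ge0$ under the constraint $\|\psi\|_2=1$. It solves $-\frac12\Delta\psi+V_{\psi^2}\psi=\lambda\psi$. Since $-\Delta\psi\le C(1+\psi)$, it is bounded. Then $\Delta\psi$ is bounded and $-\Delta\psi+C\psi\ge0$, so $\psi$ is positive and smooth. We take for $h^\star$ the function $2\log\psi$ minus its mean.

Complete the square in \eqref{fo:cost}, and use the invariance of $\nu$ with $g=h^\star$. This gives
$$
\cC(\phi)=\frac12\int|\phi-\phi^\star|^2\nu+\int(\lambda-V^\star)\nu+F(\nu),
$$
which proves the optimality of $\phi^\star$ and \eqref{fo:gap}. Next,
\begin{equation}
\label{fo:Ew}
E_h-\lambda=-\tfrac14(\Delta w+\nabla h^\star\cdot\nabla w)-\tfrac18|\nabla w|^2+V_\nu-V^\star .
\end{equation}
Integrating by parts against $\nu$ and against $\nu^\star$, we find
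\begin{equation}
\label{fo:Ebar}
\begin{aligned}
\bar E_h-\lambda&=\frac18\int|\nabla w|^2\nu+\int(V_\nu-V^\star)\nu,\\
\int E_h\nu^\star-\lambda&=-\frac18\int|\nabla w|^2\nu^\star+\int(V_\nu-V^\star)\nu^\star .
\end{aligned}
\end{equation}
Convexity gives $\int(V_\nu-V^\star)(\nu-\nu^\star)\ge D(\nu)$, so \eqref{fo:convex} follows by subtraction. Finally, let $u=\sqrt{\nu/\nu^\star}$. By \eqref{fo:lsi},
$$
\int(u-1)^2\nu^\star=2-2\int u\nu^\star\le2\operatorname{Var}_{\nu^\star}(u)\le2e^{\osc h^\star}\int|\nabla u|^2\nu^\star=\frac12e^{\osc h^\star}\int|\nabla w|^2\nu .
$$
Together with \eqref{fo:gap}, this proves \eqref{fo:hellinger}.
\end{proof}

\section{Convergence of the Learning Algorithm}
\label{se:sgd}

Our networks have one hidden layer and a trigonometric activation. A unit $\cos(k\cdot x)$ is a function on the torus only when $k\in\ZZ^d$. We therefore fix the hidden weights and train the output weights $\theta$, so that $h_\theta$ is linear in $\theta$.

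Let $S=(x_j,y_j,z_j)_{j\le L}$ consist of independent uniform points, and put $\hat\nu=e^h/(\frac1L\sum_je^{h(z_j)})$. For $s\in[0,1]$ define
\begin{multline*}
\widehat J_{S,s}(h)=\frac1L\sum_{j=1}^L\hat\nu(x_j)\hat\nu(y_j)\Bigl[\frac18|\nabla h(x_j)|^2\\
+s\Bigl(\frac12\bigl(|\nabla\tilde b|^2-\nabla\tilde b\cdot\nabla h\bigr)(x_j)+\tilde f(x_j,y_j)+\ell(\hat\nu(x_j))\Bigr)\Bigr].
\end{multline*}
This is a Monte Carlo version of $J_s(h)=\frac18\cI(h)+sF(\nu_h)$. For $s=1$ it is the empirical loss of \cite{CL}, and Algorithm~\ref{al:sgd} with $s_i\equiv1$ is the first algorithm of that paper. Values $s<1$ are used only in Section~\ref{se:free}.

\begin{algorithm}
\DontPrintSemicolon
\KwData{An initial parameter $\theta_0$, a step $\eta$, a batch size $L$, numbers $s_0,\dots,s_{I-1}\in[0,1]$.}
\KwResult{The feedback $\phi_h$ with $h=h_{\theta_I}$.}
\For{$i=0,\dots,I-1$}{
Draw a new sample $S$ of size $L$\;
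Set $\theta_{i+1}=\theta_i-\eta\,\nabla_\theta\widehat J_{S,s_i}(h_\theta)\big|_{\theta=\theta_i}$\;}
\caption{SGD on the ergodic cost\label{al:sgd}}
\end{algorithm}

\noindent\textbf{Estimation Error.} The empirical gradient is biased, but it is close to the exact one.

\begin{lemma}
\label{le:sample}
Let $\|h\|_{C^1}\le B$, $g\in C^1$, $s\in[0,1]$ and $\delta\in(0,\frac12)$. With probability at least $1-\delta$, the derivatives of $\widehat J_{S,s}$ and $J_s$ at $h$ in the direction $g$ differ by at most $C\|g\|_{C^1}\sqrt{\log(1/\delta)/L}$. The constant depends only on $B$, $\ell$, and bounds for $\|\tilde f\|_\infty$ and $\|\nabla\tilde b\|_\infty$.
\end{lemma}

\begin{proof}
We can write $\widehat J_{S,s}(h)=A_1^{-2}(A_2-s\beta_1A_3\log A_1+s\beta_2A_4A_1^{-q})$. Here each $A_j$ is an average of $L$ independent bounded variables, and $A_1=\frac1L\sum e^{h(z_j)}\in[e^{-B},e^B]$. Replacing the averages by their expectations gives $J_s(h)$. The derivatives of the $A_j$ in the direction $g$ are averages of independent variables bounded by $C\|g\|_{C^1}$. Apply the chain rule, and Hoeffding's inequality to these eight averages.
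\end{proof}

\subsection{The Training Flow}
Let $\Lambda_N$ contain one vector of each pair $\pm k$ with $k\in\ZZ^d$ and $0<|k|_\infty\le N$. In this section the network is
\begin{equation}
\label{fo:network}
h_\theta(x)=\sqrt2\sum_{k\in\Lambda_N}\bigl(\theta_k\cos(k\cdot x)+\theta'_k\sin(k\cdot x)\bigr),
\end{equation}
with $n=(2N+1)^d-1$ units. The map $\theta\mapsto h_\theta$ is an isometry onto a subspace $\cT_N$ of $L^2$. If $\Pi$ is the orthogonal projection onto $\cT_N$, an exact gradient step is $h\mapsto h-\eta\Pi J'(h)$. For large width and small step, we are led to the quasilinear equation
\begin{equation}
\label{fo:flow}
\partial_th=-J'(h)=\nu_h\Bigl(\frac14\Delta h+\frac18|\nabla h|^2-V_{\nu_h}+\bar E_h\Bigr).
\end{equation}

\begin{theorem}
\label{th:flow}
For every smooth $h_0$ of mean zero, equation \eqref{fo:flow} has a unique smooth solution on $[0,\infty)$. For each $k$ there are $C,c>0$ such that $\|h_t-h^\star\|_{C^k}\le Ce^{-ct}$. Moreover, if $h_0=0$ and $M=\max G-\min G$, then in every dimension
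\begin{equation}
\label{fo:rate}
\Gamma(h_t)\le\frac{\exp(29\,e^{9M})}{t},\qquad t>0 .
\end{equation}
\end{theorem}

\begin{remark}
The decay of $J$ alone does not prevent the density from dying out on part of the torus, where \eqref{fo:flow} would stop moving. The proof rests on a second Lyapunov function, $\int\nu^\star e^{-h}$. Its weight $e^{-h}$ cancels the degenerate factor in \eqref{fo:flow}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{th:flow}]
The right side of \eqref{fo:flow} is $\frac14\nu_h\Delta h$ plus terms that depend smoothly on $h\in C^{1+\alpha}$. Standard theory \cite{Lunardi} gives a unique smooth solution on a maximal interval $[0,T_*)$. If $T_*$ is finite, then $\|h_t\|_{C^3}$ is unbounded.

By \eqref{fo:grad}, $h_t$ has mean zero and $\dot\Gamma=-\|J'(h_t)\|_2^2$. We write $Z=\int e^{h_t}$, which is at least $1$. By Jensen's inequality, $F\ge\frac12\min G+\Psi(1)$. Hence $\cI(h_t)$ and $\cI(h^\star)$ are bounded by a constant $\cI_0$, and we can take $\cI_0=4M$ if $h_0=0$. Below, $C$ and $c$ may depend on $d$, the data and $h_0$, but not on time.

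\smallskip\noindent\emph{Step 1: the Lyapunov function.} Let $\Phi(t)=\int\nu^\star e^{-h_t}$. By \eqref{fo:grad} and \eqref{fo:convex},
\begin{equation}
\label{fo:lyap}
\dot\Phi=\frac1Z\int\nu^\star(E_h-\bar E_h)=-\frac1Z\int E_h(\nu-\nu^\star)\le-\frac{\Gamma}{Z}.
\end{equation}

\smallskip\noindent\emph{Step 2: a dimension-free bound on $Z$.} We claim that $\cI(g)\le\cI_0$ implies
\begin{equation}
\label{fo:logZ}
\log\int e^g\le1+4e^{\cI_0}\int g_+ .
\end{equation}
Indeed, \eqref{fo:lsi} gives $\int\nu_g\log\nu_g\le\cI_0/2$. The set $A=\{\nu_g\ge\frac12\}$ has $\nu_g(A)\ge\frac12$. The entropy inequality $\nu_g(A)\log(1/|A|)\le\int\nu_g\log\nu_g+\log2$ then shows that its volume $|A|$ is at least $\frac14e^{-\cI_0}$. On $A$ we have $g\ge\log\int e^g-\log2$, and \eqref{fo:logZ} follows.

Integrate $E_{h^\star}=\lambda$ over the torus, and use $\lambda\ge\int V^\star\nu^\star$. Since $\Psi'$ is nondecreasing,
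$$
\tfrac18\|\nabla h^\star\|_2^2\le\int V^\star(1-\nu^\star)\le M .
$$
Thus $\int h^\star_\pm=\frac12\|h^\star\|_1\le\sqrt{2M}\le e^M$, and \eqref{fo:logZ} bounds $Z^\star=\int e^{h^\star}$. The identity $-h_t=\log(\nu^\star e^{-h_t})-h^\star+\log Z^\star$ and \eqref{fo:lyap} give
$$
\int(h_t)_+=\int(h_t)_-\le\Phi(0)+e^M+\log Z^\star .
$$
A second use of \eqref{fo:logZ} bounds $Z$ by a constant $\bar Z$. Hence, by \eqref{fo:lyap},
\begin{equation}
\label{fo:intG}
t\,\Gamma(h_t)\le\int_0^t\Gamma(h_{t'})\,dt'\le\bar Z\,\Phi(0).
\end{equation}
If $h_0=0$, then $\Phi(0)=1$, $\log Z^\star\le1+4e^{5M}$ and $\int(h_t)_+\le7e^{5M}$. So we can take $\log\bar Z=29e^{9M}$. This proves \eqref{fo:rate} on $[0,T_*)$.

\smallskip\noindent\emph{Step 3: an upper bound on $h_t$.} The function $\psi=e^{h/2}$ solves
\begin{equation}
\label{fo:psi}
\partial_t\psi=\frac{\psi^2}{4Z}\,(\Delta\psi+W\psi),\qquad W=2(\bar E_h-V_\nu).
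\end{equation}
We have $\int\nu\Psi'(\nu)\le\beta_1+(1+q)\int\Psi(\nu)$ and $J(h_t)\le J(h_0)$. Therefore $\bar E_h\le C$ and $W\le C+C(\log\psi)_-$. We now use an iteration in the manner of \cite{Alikakos}. For $k\ge3$, put $u=\psi^{(k+2)/2}$. Since $\|u\|_2\ge1$,
$$
\frac{4Z}{k}\frac d{dt}\int\psi^k\le-\frac{4(k+1)}{(k+2)^2}\|\nabla u\|_2^2+C\|u\|_2^2 ,
$$
with $C$ independent of $k$. At a time when the left side is nonnegative, we get $\|\nabla u\|_2^2\le Ck\|u\|_2^2$. Nash's inequality $\|u\|_2^{1+2/d}\le C\|u\|_{H^1}\|u\|_1^{2/d}$ then gives
\begin{equation}
\label{fo:moser}
\|\psi\|_k\le\|\psi\|_{k+2}\le(Ck^{d/2})^{1/(k+2)}\|\psi\|_{k/2+1}.
\end{equation}
Fix $T<T_*$, and let $A_k=\max(\|\psi_0\|_\infty,\max_{t\le T}\|\psi_t\|_k)$. If $A_k>\|\psi_0\|_\infty$, then \eqref{fo:moser} holds at the time of the maximum. In all cases, therefore,
$$
A_k\le(Ck^{d/2})^{1/(k+2)}A_{k/2+1}.
$$
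For $k=3$, we combine \eqref{fo:moser} with $\|\psi\|_{5/2}\le\|\psi\|_2^{2/3}\|\psi\|_5^{1/3}$ and $\|\psi\|_2^2\le\bar Z$, and obtain $A_3\le C$. Along the sequence $k=2+2^j$ the product of the factors converges. Hence $\psi\le C$, independently of $T$. With \eqref{fo:hellinger}, this gives
\begin{equation}
\label{fo:L2}
\|\nu-\nu^\star\|_2\le C\sqrt\Gamma .
\end{equation}

\smallskip\noindent\emph{Step 4: a lower bound on $h_t$.} Let $w=h_t-h^\star$ and $y(t)=\max e^{-w}$. At a minimum point of $w$ we have $\nu\le\nu^\star$, hence $\Psi'(\nu)\le\Psi'(\nu^\star)$. At this point \eqref{fo:Ew} gives $E_h-\lambda\le C\|\nu-\nu^\star\|_1$.

Since $\nu$ is bounded above and $\nu^\star$ is smooth and positive, we have $\nu|\Psi'(\nu)-\Psi'(\nu^\star)|\le C|\nu-\nu^\star|$ everywhere. So \eqref{fo:Ebar} gives $\bar E_h-\lambda\ge-C\|\nu-\nu^\star\|_1$. Finally $\partial_te^{-w}=Z^{-1}e^{h^\star}(E_h-\bar E_h)$. The locally Lipschitz function $y$ therefore satisfies, almost everywhere,
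\begin{equation}
\label{fo:y}
\dot y\le C\sqrt\Gamma .
\end{equation}

\smallskip\noindent\emph{Step 5: regularity.} Suppose that $|h_t|\le B$ on $[0,T)$. Then \eqref{fo:psi} is uniformly parabolic with a bounded source. We apply the linear estimates of \cite{Lieberman} on time intervals of length at most one, away from $t=0$. The Krylov--Safonov estimate bounds $\psi$ in a parabolic H\"older norm, and hence also the coefficient $\psi^2/4Z$. The $W^{2,1}_p$ estimates then bound $\nabla\psi$ and $\bar E_h$ in H\"older norms. The Schauder estimates, applied to \eqref{fo:psi} and its space derivatives, bound every $C^k$ norm of $h_t$. These bounds depend on $B$ but not on $T$. With Steps 3 and 4, this shows that $T_*=\infty$.

\smallskip\noindent\emph{Step 6: exponential convergence.} We have $1/\nu\le Cy$. By \eqref{fo:convex} and \eqref{fo:L2},
$$
\Gamma\le\int J'(h)\,\frac{\nu-\nu^\star}{\nu}\le Cy\,\|J'(h)\|_2\sqrt\Gamma,
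\qquad\text{so that}\qquad
\dot\Gamma\le-\frac{c\,\Gamma}{y^2}.
$$
By \eqref{fo:intG}, $\Gamma$ is integrable on $[0,\infty)$. Then \eqref{fo:y} and the Cauchy--Schwarz inequality give $y(t)=o(\sqrt t)$. Consequently $\dot\Gamma\le-3\Gamma/t$ for large $t$, and $\Gamma=O(t^{-3})$. Thus $\sqrt\Gamma$ is integrable, and $y$ is bounded by \eqref{fo:y}.

It follows that $\Gamma$ decays exponentially and that $h_t$ is uniformly bounded. By \eqref{fo:gap}, $\|h_t-h^\star\|_2$ decays exponentially. We conclude by interpolation with the bounds of Step 5.
\end{proof}

\subsection{Finite Width, Step and Batch}

\begin{theorem}
\label{th:sgd}
Fix a smooth $h_0$ of mean zero and a number $K\ge d+3$. There are $C,c>0$, depending on $h_0$, $K$, $d$ and the data, with the following property. Let $\delta\in(0,\frac12)$, $I\ge1$ and $\varkappa=\log(nI/\delta)$, and assume that
$$
N\ge C,\qquad \eta\le cN^{-2-d/2},\qquad L\ge CN^{6+2d}\varkappa .
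$$
Run Algorithm~\ref{al:sgd} on the network \eqref{fo:network}, with $s_i\equiv1$ and $h_{\theta_0}=\Pi h_0$. With probability at least $1-\delta$, for all $i\le I$,
$$
\Gamma(h_{\theta_i})+\|\phi_{h_{\theta_i}}-\phi^\star\|_2^2\le C\Bigl(e^{-c\eta i}+N^{-K}+\frac{N^{4+d}\varkappa}{L}\Bigr).
$$
\end{theorem}

\begin{proof}
Let $h_t$ be the solution of Theorem~\ref{th:flow}. As $h\to h^\star$ in $C^2$, the function $E_h-\bar E_h$ tends to zero uniformly. By \eqref{fo:hess}, there are thus $r,\gamma,T_0,C_1>0$ such that, for $\|h-h_t\|_{C^2}\le r$ and $g$ of mean zero,
$$
-\mu(t)\|g\|_2^2\le J''(h)[g,g]\le C_1\|\nabla g\|_2^2,
\qquad
\mu(t)=\begin{cases}C_1,&t<T_0,\\-2\gamma,&t\ge T_0.\end{cases}
$$
Consider $\Theta(h)=h-\eta\Pi J'(h)$ on $\cT_N$. Its differential is symmetric, and we may assume that $\eta C_1dN^2\le1$. Hence $\Theta$ is $(1+\eta\mu(t))$-Lipschitz for the $L^2$ norm on the convex set $\{h\in\cT_N:\|h-h_t\|_{C^2}\le r\}$.

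Theorem~\ref{th:flow} gives $\|h_t-\Pi h_t\|_{C^2}\le CN^{-K}$ uniformly in $t$. After decreasing $\gamma$, it also gives $\|\partial_t^2h_t\|_2+\|h_t-h^\star\|_{C^1}\le Ce^{-\gamma t}$. So the functions $g_i=\Pi h_{i\eta}$ satisfy
$$
\|g_{i+1}-\Theta(g_i)\|_2\le C\eta\bigl(\eta e^{-\gamma\eta i}+N^{-K}\bigr).
$$
The algorithm reads $h_{\theta_{i+1}}=\Theta(h_{\theta_i})-\eta\xi_i$, where $\xi_i$ is the sampling error. We apply Lemma~\ref{le:sample}, conditionally on the past, to each of the $n$ units at each of the $I$ steps. With probability at least $1-\delta$, for every $i<I$,
$$
\|h_{\theta_i}-h_{i\eta}\|_{C^2}\le r\quad\Longrightarrow\quad\|\xi_i\|_2\le\zeta:=CN^{1+d/2}\sqrt{\varkappa/L}.
$$
We work on this event and set $e_i=\|h_{\theta_i}-g_i\|_2$, so that $e_0=0$. Suppose that $\|h_{\theta_j}-h_{j\eta}\|_{C^2}\le r$ for all $j<i$. For these $j$,
$$
e_{j+1}\le(1+\eta\mu(j\eta))\,e_j+C\eta\bigl(\eta e^{-\gamma\eta j}+N^{-K}+\zeta\bigr).
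$$
A product of $p$ consecutive factors $1+\eta\mu(j\eta)$ is at most $Ce^{-2\gamma\eta p}$. Therefore
\begin{equation}
\label{fo:shadow}
e_i\le C\bigl(\eta e^{-\gamma\eta i}+N^{-K}+\zeta\bigr).
\end{equation}
On $\cT_N$ we have $\|g\|_{C^2}\le CN^{2+d/2}\|g\|_2$. Under our conditions on $N$, $\eta$ and $L$, the bound \eqref{fo:shadow} thus implies $\|h_{\theta_i}-h_{i\eta}\|_{C^2}\le r$. By induction, \eqref{fo:shadow} holds for all $i\le I$.

The iterates are uniformly bounded, so \eqref{fo:gap} gives $\Gamma(h_{\theta_i})\le C\|\nabla(h_{\theta_i}-h^\star)\|_2^2$. It remains to note that $\|\nabla(h_{\theta_i}-h^\star)\|_2\le C(Ne_i+N^{-K}+e^{-\gamma\eta i})$.
\end{proof}

\begin{corollary}
\label{co:cost}
Fix $d$, the data, $\delta\in(0,\frac12)$ and $a>0$. With probability at least $1-\delta$, Algorithm~\ref{al:sgd} with $s_i\equiv1$ returns an $\epsilon$-optimal feedback in $O(\epsilon^{-1-a})$ arithmetic operations and function evaluations.
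\end{corollary}

\begin{proof}
Take $N\asymp\epsilon^{-1/K}$, $\eta\asymp N^{-2-d/2}$, $I\asymp\eta^{-1}\log(1/\epsilon)$ and $L\asymp N^{6+2d}\varkappa/\epsilon$. The cost is $O(nLI)=O(\epsilon^{-1-(8+4d)/K})$, and $K$ is arbitrary.
\end{proof}

\section{Removing the Curse of Dimensionality}
\label{se:free}

The training time in \eqref{fo:rate} does not depend on $d$, but the network \eqref{fo:network} has at least $3^d-1$ units. We now build a small network from the frequencies of the cost. Fix a positive sequence $\rho=(\rho_j)_{j\ge1}$ and a number $R$ with $\sum_j\rho_j\le R$.

\medskip\noindent\textbf{Assumption (A).} In addition to the standing assumption, $\ell=0$, $\|\tilde f\|_\infty+\|\nabla\tilde b\|_\infty\le R$, and
$$
G(x,y)=c_0(y)+\sum_{j\ge1}\re\bigl(c_j(y)e^{\ii k_j\cdot x}\bigr),\qquad |c_j(y)|\le\rho_j\quad(j\ge1),
$$
for some continuous functions $c_j$ and some frequencies $k_j\in\ZZ^d$.

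\medskip
This is a condition of Barron type \cite{Barron} on the data, with a prescribed envelope. Nothing is assumed about the solution. The frequencies are arbitrary, and may involve all the coordinates. \emph{In this section, constants depend only on $\rho$ and $R$, unless we say otherwise.}

Let $\cM$ be the set of integer sequences $m=(m_j)_{j\ge1}$ with finite support, and let $k(m)=\sum_jm_jk_j$. Given an integer $j_0$, a number $\tau>0$ and a positive summable sequence $\alpha$, we define a probability $\kappa_\alpha$ on $\cM$ by the following independent draws:
\begin{itemize}
\item each coordinate $m_j$ with $j\le j_0$ has law proportional to $(1+\tau)^{-|m_j|}$;
\item $(m_j)_{j>j_0}$ is the sum of $p$ vectors, where $p\ge0$ is chosen with probability $2^{-p-1}$. Each vector is a coordinate vector with a uniform sign, whose index $j>j_0$ is chosen with probability proportional to $\alpha_j$.
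\end{itemize}
Write $\kappa=\kappa_\rho$. Draw $m^1,\dots,m^n$ independently from $\kappa$, and set
\begin{equation}
\label{fo:rf}
h_\theta(x)=\frac1{\sqrt n}\sum_{l=1}^n\frac{\re\bigl(\theta_l\,e^{\ii k(m^l)\cdot x}\bigr)}{|k(m^l)|},\qquad\theta\in\CC^n\simeq\RR^{2n}.
\end{equation}
Here and below, terms that would be divided by $|k(m)|=0$ are omitted. Note that $h_\theta$ has mean zero and that $\|h_\theta\|_{C^1}\le2|\theta|$.

\begin{theorem}
\label{th:free}
There are $j_0,\tau,\eta,I_0$ and $C$, depending only on $\rho$ and $R$, such that the following holds in every dimension and for all data satisfying \emph{(A)}. Let $\delta\in(0,\frac12)$ and
$$
I\ge2I_0,\qquad n\ge CI\log(I/\delta),\qquad L\ge CI^2\log(nI/\delta).
$$
Run Algorithm~\ref{al:sgd} on the network \eqref{fo:rf}, with $\theta_0=0$ and $s_i=\min(1,i/I_0)$. With probability at least $1-\delta$,
$$
\Gamma(h_{\theta_I})+\|\phi_{h_{\theta_I}}-\phi^\star\|_2^2\le\frac CI .
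$$
\end{theorem}

\begin{remark}
An iteration takes $O(dnL)$ operations, and $L$ evaluations of $\tilde f$ and $\nabla\tilde b$. Up to logarithms of $1/(\epsilon\delta)$, an $\epsilon$-optimal feedback thus requires $O(\epsilon^{-1})$ units, $O(\epsilon^{-3})$ evaluations and $O(d\,\epsilon^{-4})$ operations. The length $I_0$ of the warm-up does not depend on $\epsilon$.
\end{remark}

\subsection{The Approximation Estimates}
Proposition~\ref{pr:basic} applies to $J_s$, and we denote the corresponding objects by $h^\star_s$, $\nu_s^\star$ and $\Gamma_s$. By (A),
\begin{equation}
\label{fo:Q}
|Q(\sigma,\sigma')|\le R\|\sigma\|_1\|\sigma'\|_1\qquad\text{if }\int\sigma=0 .
\end{equation}
It follows that
\begin{equation}
\label{fo:Lip}
|F(\nu)-F(\nu')|\le R\|\nu-\nu'\|_1\le2R,\qquad|\Gamma_s(h)-\Gamma_{s'}(h)|\le2R|s-s'| .
\end{equation}
Our aim is to represent the whole path of minimizers by the units of \eqref{fo:rf}.

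\begin{proposition}
\label{pr:path}
There are $j_0$, $\tau$ and $A$, depending only on $\rho$ and $R$, such that for $s,s'\in[0,1]$,
$$
h_s^\star(x)=\sum_{m\in\cM}v_m(s)\frac{e^{\ii k(m)\cdot x}}{|k(m)|},\qquad v_m(0)=0,\qquad|v_m(s)-v_m(s')|\le A\,|s-s'|\,\kappa(m).
$$
\end{proposition}

We need two lemmas. The first gives a dimension-free spectral gap. Estimates of this kind are known \cite{Aida}, and we include a short proof.

\begin{lemma}
\label{le:gap}
There is $\gamma\in(0,1]$, depending only on $R$, with the following property. If $V$ is real and continuous and $|V|\le R$, the two lowest eigenvalues of $H=-\frac12\Delta+V$ satisfy $\lambda_2-\lambda_1\ge\gamma$. Moreover, the positive ground state of norm one has integral at least $\gamma$.
\end{lemma}

\begin{proof}
We have $-R\le\lambda_1<\lambda_2\le R+\frac12$. Suppose that $u\ge0$ has norm one and energy at most $\lambda_2$. Then $\|\nabla u\|_2^2\le4R+1$. By Jensen's inequality and \eqref{fo:lsi},
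$$
\int u\ge\exp\Bigl(-\int u^2\log u\Bigr)\ge\beta:=e^{-4R-1}.
$$
This applies to the ground state. It also applies to the normalized positive and negative parts $u_\pm$ of a second eigenfunction, which are orthogonal and have energy $\lambda_2$. Jensen's inequality for their spectral measures and the Feynman--Kac formula give
\begin{align*}
e^{-T\lambda_1}&\ge\tfrac12\langle u_++u_-,e^{-TH}(u_++u_-)\rangle\\
&\ge e^{-T\lambda_2}+e^{-TR}\langle u_+,e^{T\Delta/2}u_-\rangle\ \ge\ e^{-T\lambda_2}+e^{-TR}(\beta^2-e^{-T/2}).
\end{align*}
Choose $T$ so that $e^{-T/2}=\beta^2/2$. Then $e^{T(\lambda_2-\lambda_1)}\ge1+e^{-2TR}\beta^2/2$.
\end{proof}

We now let the Fourier coefficients of the potential become complex. Consider the sequences $a=(a_j^+,a_j^-)_{j\ge1}$ with finite norm $\|a\|=\sum_j\max(|a_j^+|,|a_j^-|)$, and put
$$
V^a=\frac12\sum_j\bigl(a_j^+e^{\ii k_j\cdot x}+a_j^-e^{-\ii k_j\cdot x}\bigr),\qquad
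\cK=\bigl\{a:\ a_j^-=\overline{a_j^+},\ |a_j^+|\le\rho_j\text{ for all }j\bigr\}.
$$
Let $\cK_r$ be the open $r$-neighborhood of the convex set $\cK$. For a sequence $z$, write $z\cdot a=(z_ja_j^+,z_j^{-1}a_j^-)_j$. The compact group $\mathbb U=\{z:|z_j|=1\text{ for all }j\}$ preserves $\cK_r$. For $y\in\TT^d$, let $z(y)=(e^{\ii k_j\cdot y})_j$. We call a map $u$ from $\cK_r$ to functions on the torus \emph{covariant} if $u(z(y)\cdot a)=u(a)(\cdot+y)$ for all $a$ and $y$. The map $a\mapsto V^a$ is an example.

The second lemma adapts the contour estimates of \cite{CDS,CCS}. Covariance makes each term of the expansion a single plane wave. As a result, a bound in $L^2$ yields an absolutely summable Fourier series.

\begin{lemma}
\label{le:expansion}
Let $0<r\le1$, and let $u:\cK_r\to L^2(\TT^d;\CC^{d'})$ be holomorphic, covariant and bounded by $B$. Let $\tau=r/(8R+8)$, and let $\alpha$ be a positive sequence with $\sum_j\alpha_j\le R+1$ and $\sum_{j>j_0}\alpha_j\le r/100$. For every $a\in\cK_{r/4}$ with $|a_j^\pm|\le\alpha_j$ for all $j$,
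$$
u(a)=\sum_{m\in\cM}u_m(a)\,e^{\ii k(m)\cdot x},\qquad u_m(a)\in\CC^{d'},\qquad|u_m(a)|\le CB\kappa_\alpha(m).
$$
If $a'$ is another such point and $|a_j^\pm-a_j'^\pm|\le t\alpha_j$ for all $j$, then $|u_m(a)-u_m(a')|\le CBt\kappa_\alpha(m)$. The constant $C$ depends only on $j_0$, $r$ and $R$.
\end{lemma}

\begin{proof}
The map $z\mapsto u(z\cdot a)$ is continuous on $\mathbb U$. Consider its Fourier coefficient
\begin{equation}
\label{fo:coef}
\int_{\mathbb U}u(z\cdot a)\,z^{-m}\,dz\ \in\ L^2 .
\end{equation}
By covariance and the invariance of Haar measure, translation by $y$ multiplies this function by $z(y)^m=e^{\ii k(m)\cdot y}$. It is therefore of the form $u_m(a)e^{\ii k(m)\cdot x}$, and its $L^2$ norm is $|u_m(a)|$.

Fix $m$, and let $p=\sum_{j>j_0}|m_j|$ and $\sigma=\sum_{j>j_0}\alpha_j$. Put $r_j=1$ if $m_j=0$. Otherwise put
$$
r_j=1+\tau\quad(j\le j_0),\qquad r_j=1+\frac{r|m_j|}{8p\,\alpha_j}\quad(j>j_0).
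$$
Then $\sum_j\alpha_j(r_j-1)\le r/4$. Hence $z\cdot a\in\cK_{r/2}$ whenever $r_j^{-1}\le|z_j|\le r_j$ for all $j$. In \eqref{fo:coef}, move each of the finitely many circles with $m_j\ne0$ to the radius $r_j^{\operatorname{sign}m_j}$. Using $p^p\le e^pp!$, $|m_j|^{|m_j|}\ge|m_j|!$ and $8e/r\le1/(4\sigma)$, we obtain
$$
|u_m(a)|\le B\prod_jr_j^{-|m_j|}\le B\prod_{j\le j_0}(1+\tau)^{-|m_j|}\ p!\prod_{j>j_0}\frac1{|m_j|!}\Bigl(\frac{\alpha_j}{4\sigma}\Bigr)^{|m_j|}\le CB\kappa_\alpha(m).
$$
The last inequality comes from counting the draws that produce $m$ without cancellation. The Fourier series of $z\mapsto u(z\cdot a)$ thus converges absolutely, and we evaluate it at $z=1$.

By Cauchy's estimate, $u$ is $(2B/r)$-Lipschitz on $\cK_{r/2}$. On the shifted contours, $\|z\cdot a-z\cdot a'\|\le t(R+2)$. The same computation then gives the bound on the difference.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:path}]
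\emph{Step 1: the complex ground state.} Let $H_a=-\frac12\Delta+V^a$, let $\gamma$ be as in Lemma~\ref{le:gap}, and let $r=\gamma^3/8$. Suppose that $a^0\in\cK$ and $\|a-a^0\|<r$. We use standard perturbation theory \cite{Kato}. The spectrum of $H_a$ lies within distance $r$ of that of $H_{a^0}$. On the circle of radius $\gamma/2$ around the lowest eigenvalue of $H_{a^0}$, their resolvents are bounded by $4/\gamma$ and $2/\gamma$. The corresponding Riesz projections therefore satisfy
$$
\|P_a-P_{a^0}\|\le4r/\gamma=\gamma^2/2 .
$$
So $P_a$ has rank one, and it belongs to the eigenvalue of smallest real part. In particular it does not depend on the choice of $a^0$. By Lemma~\ref{le:gap}, $|\int P_a1|\ge\gamma^2/2$. Thus $\psi(a)=P_a1/\int P_a1$ defines a bounded, holomorphic and covariant map $\cK_r\to L^2$. The eigenvalue equation shows that it is bounded in $H^1$ as well.

\smallskip\noindent\emph{Step 2: pointwise bounds.} Let $a=a^0+e$ with $a^0\in\cK$ and $\|e\|<r/200$. Apply Lemma~\ref{le:expansion} with $\alpha_j=\rho_j+\max|e_j^\pm|$, and with a cutoff beyond which the sum of the $\rho_j$ is at most $r/200$. We find that the Fourier coefficients of $\psi(a)$ have $\ell^1$ norm at most $C$.

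On $\cK_{r/200}$, the map $\psi$ is therefore bounded in $H^1$ and in $C(\TT^d)$. It is holomorphic with values in both spaces, because its pairings with trigonometric polynomials are holomorphic and these determine both norms. In particular it is Lipschitz for the uniform norm on $\cK_{r/400}$.

If $a\in\cK$, then $\psi(a)$ is positive and has mean one. By the Feynman--Kac formula,
$$
\psi(a)\ge e^{-2RT}e^{T\Delta/2}\psi(a)\ge e^{-2RT}(1-Ce^{-T/2}).
$$
For a suitable $T$, the right side is a positive constant. So there are constants $r'>0$ and $c>0$ such that $\re\psi(a)\ge c$ for all $a\in\cK_{r'}$.

\smallskip\noindent\emph{Step 3: the path of minimizers.} Define $a(s)\in\cK$ by $a_j^+(s)=s\int c_j\nu_s^\star$. The optimality condition says that $h_s^\star$ equals $2\log\psi(a(s))$ up to a constant. Hence $\osc h_s^\star\le C$. By \eqref{fo:hellinger} and \eqref{fo:Lip},
\begin{align*}
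\|\nu_s^\star-\nu_{s'}^\star\|_1^2&\le C\bigl(\Gamma_s(h_{s'}^\star)+\Gamma_{s'}(h_s^\star)\bigr)\\
&=C(s-s')\bigl(F(\nu_{s'}^\star)-F(\nu_s^\star)\bigr)\le C|s-s'|\,\|\nu_s^\star-\nu_{s'}^\star\|_1 .
\end{align*}
Therefore $|a_j^\pm(s)-a_j^\pm(s')|\le C|s-s'|\rho_j$.

The map $u(a)=2\nabla\psi(a)/\psi(a)$ is bounded, holomorphic and covariant from $\cK_{r'}$ to $L^2(\TT^d;\CC^d)$. We apply Lemma~\ref{le:expansion} to it with $\alpha=\rho$. This fixes $\tau$ and $j_0$. Each $u(a)$ is a gradient, and gradients form a closed subspace of $L^2$, so each coefficient \eqref{fo:coef} is a gradient. Hence $u_m(a(s))$ vanishes if $k(m)=0$, and otherwise equals $\ii\,v_m(s)k(m)/|k(m)|$ for a scalar $v_m(s)$. Since $u(a(s))=\nabla h_s^\star$ and $u(0)=0$, the proposition follows.
\end{proof}

\subsection{The Optimization Estimate}
We use a continuation argument. The main point is to find a region of attraction around $h_s^\star$ whose size depends neither on $d$ nor on $n$.

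\begin{proof}[Proof of Theorem \ref{th:free}]
Write $\JJ_s(\theta)=J_s(h_\theta)$, and define $\theta^\star(s)$ by
$$
\theta^\star_l(s)=\frac{v_{m^l}(s)}{\sqrt n\,\kappa(m^l)} .
$$
By Proposition~\ref{pr:path}, this path starts at $0$ and is $A$-Lipschitz. All the estimates below are made on the ball $|\theta|\le B:=2A+3$. On this ball $\|h_\theta\|_{C^1}\le2B$. By \eqref{fo:Q}, the gradient and the Hessian of $\JJ_s$ are therefore bounded there by a constant.

\smallskip\noindent\emph{Step 1: approximation.} The function $\nabla h_{\theta^\star(s)}$ is an average of $n$ independent elements of $L^2$, with norm at most $A$ and mean $\nabla h_s^\star$. The expected error is at most $A/\sqrt n$. We apply the bounded differences inequality at the points $s=j/n$, and use that the error is $2A$-Lipschitz in $s$. With probability at least $1-\delta/3$,
\begin{equation}
\label{fo:approx}
\sup_{s\in[0,1]}\|\nabla(h_{\theta^\star(s)}-h_s^\star)\|_2^2\le C\,\frac{\log(n/\delta)}n .
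\end{equation}

\smallskip\noindent\emph{Step 2: the gradient near the minimizer.} Let $h=h_\theta$, $\nu=\nu_h$, $w=h-h_s^\star$ and $\Gamma=\Gamma_s(h)$. Here \eqref{fo:gap} reads
$$
\Gamma=\frac18\int|\nabla w|^2\nu+\frac s2\,Q(\nu-\nu_s^\star,\nu-\nu_s^\star).
$$
In particular $\|w\|_2^2\le\|\nabla w\|_2^2\le C\Gamma$. Differentiating in a direction $g$, we get
\begin{equation}
\label{fo:dJ}
\langle J_s'(h),g\rangle=\frac14\int\nabla w\cdot\nabla g\,\nu+\frac18\int|\nabla w|^2\bar g\,\nu+sQ(\nu-\nu_s^\star,\nu\bar g).
\end{equation}
Since $\|w\|_{C^1}\le C$, this gives
\begin{equation}
\label{fo:upper}
|\langle J_s'(h),g\rangle|\le C\sqrt\Gamma\,\|\nabla g\|_2,\qquad\text{and hence}\qquad|\nabla\JJ_s(\theta)|^2\le C\Gamma .
\end{equation}
Expanding $\nu_s^\star=\nu e^{-\bar w}/\int\nu e^{-\bar w}$, we find
$$
\|\nu-\nu_s^\star\|_1\le C\|w\|_\infty,\qquad\|\nu\bar w-(\nu-\nu_s^\star)\|_1\le C\|w\|_2^2 .
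$$
With $g=w$, formulas \eqref{fo:dJ} and \eqref{fo:Q} then yield a constant $C_2$ such that
\begin{equation}
\label{fo:star}
\langle J_s'(h),w\rangle\ge(2-C_2\|w\|_\infty)\,\Gamma .
\end{equation}

\smallskip\noindent\emph{Step 3: a small excess cost forces a small uniform error.} Choose $\varsigma>0$ with $B\sqrt{2\varsigma}+A\varsigma\le1/(4C_2)$. Choose a finite set $\cM_0\subset\cM$ with $\kappa(\cM_0)\ge1-\varsigma$. The law $\kappa$ does not involve $d$ or the $k_j$, so neither does $\cM_0$. By Hoeffding's inequality, with probability at least $1-\delta/3$, at most $2\varsigma n$ of the $m^l$ lie outside $\cM_0$.

We split the Fourier coefficients of $w$ according to whether their frequency belongs to $\pm k(\cM_0)$. The Cauchy--Schwarz inequality and Proposition~\ref{pr:path} give
$$
\|w\|_\infty\le\sqrt{2\,\#\cM_0}\ \|w\|_2+B\sqrt{2\varsigma}+A\varsigma .
$$
Hence there is a constant $g_0\in(0,1]$ such that $\Gamma\le g_0$ implies $C_2\|w\|_\infty\le\frac12$.

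Now $h_\theta-h_{\theta^\star(s)}=w+(h_s^\star-h_{\theta^\star(s)})$. We use \eqref{fo:star} for the first term. For the second we use \eqref{fo:upper}, \eqref{fo:approx} and Young's inequality. Given the lower bound on $n$, we obtain
\begin{equation}
\label{fo:basin}
\Gamma_s(h_\theta)\le g_0\quad\Longrightarrow\quad
\nabla\JJ_s(\theta)\cdot(\theta-\theta^\star(s))\ge\Gamma_s(h_\theta)-\frac1{2I}.
\end{equation}

\smallskip\noindent\emph{Step 4: the iterates stay in this region.} Write $\theta_{i+1}=\theta_i-\eta(p_i+\xi_i)$, where $p_i=\nabla\JJ_{s_i}(\theta_i)$. Each of the $2n$ real features in \eqref{fo:rf} has $C^1$ norm at most $2/\sqrt n$. We apply Lemma~\ref{le:sample} conditionally on the past, and use the lower bound on $L$. With probability at least $1-\delta/3$, we have $|\xi_i|\le1/(2I)$ at every step $i<I$ at which $|\theta_i|\le B$. From now on we work on the intersection of the three events.

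Fix a constant $\eta\le1$ so small that, on the ball, steps have length at most one, $\eta\|\nabla^2\JJ_s\|\le1$ and $\eta|\nabla\JJ_s|^2\le2\Gamma_s$. This is possible by \eqref{fo:upper}. Put
$$
\beta=\frac{\eta}{4(A+2)^2},\qquad\chi=\frac{A+2}I,
$$
and choose $I_0$ such that $\beta(A+2)^2/I_0^2+2R/I_0\le\beta g_0^2$. Let $\Gamma^i=\Gamma_{s_i}(h_{\theta_i})$ and $D_i=|\theta_i-\theta^\star(s_i)|$. We claim that for all $i\le I$,
\begin{equation}
\label{fo:induction}
\Gamma^i\le g_0,\qquad D_i\le1+As_i+i/I .
\end{equation}
Both quantities vanish at $i=0$. Assume \eqref{fo:induction} at some $i<I$. Then $D_i\le A+2$ and $|\theta_i|\le B-1$, so the next step remains in the ball. By \eqref{fo:basin},
$$
|\theta_i-\eta p_i-\theta^\star(s_i)|^2\le D_i^2-2\eta\Gamma^i+\frac\eta I+\eta^2|p_i|^2\le\Bigl(\max(D_i,1)+\frac1{2I}\Bigr)^2 .
$$
Adding the noise and the displacement of $\theta^\star$, we get
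$$
D_{i+1}\le\max(D_i,1)+1/I+A(s_{i+1}-s_i).
$$
This is the second bound in \eqref{fo:induction} at $i+1$.

Next, the bound on the Hessian gives $\JJ_{s_i}(\theta_{i+1})\le\JJ_{s_i}(\theta_i)-\frac\eta2|p_i|^2+\frac\eta2|\xi_i|^2$. By \eqref{fo:basin},
$$
(A+2)^2|p_i|^2\ge\Bigl(\Gamma^i-\frac1{2I}\Bigr)_+^2\ge\frac12(\Gamma^i)^2-\frac1{4I^2}.
$$
Together with \eqref{fo:Lip}, these inequalities yield
\begin{equation}
\label{fo:rec}
\Gamma^{i+1}\le\Gamma^i-\beta(\Gamma^i)^2+\beta\chi^2+2R(s_{i+1}-s_i).
\end{equation}
The function $x\mapsto x-\beta x^2$ is increasing on $[0,1]$. The choice of $I_0$ thus gives $\Gamma^{i+1}\le g_0$, and \eqref{fo:induction} is proved.

\smallskip\noindent\emph{Step 5: the rate.} For $i\ge I_0$, the last term of \eqref{fo:rec} vanishes. Let $y_i=(\Gamma^i-\chi)_+$. If $\Gamma^i\le\chi$, then $\Gamma^{i+1}\le\chi$ by the same monotonicity. Otherwise $(\Gamma^i)^2-\chi^2\ge y_i^2$. In both cases $y_{i+1}\le y_i-\beta y_i^2$. It follows that
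$$
\Gamma^I\le\chi+\frac1{\beta(I-I_0)}\le\frac CI .
$$
The bound on the feedback follows from $\|\nabla w\|_2^2\le C\Gamma$.
\end{proof}

\section{Examples}
\label{se:examples}

\noindent\textbf{Example 1: the models of \cite{CL}.} The first algorithm is tested in \cite{CL} on Test cases 1, 2, 4 and 5. Each has a smooth potential $\tilde f(x)$, and $\ell(r)$ equal to $0$, $r^2$ or $\log r$. After rescaling the torus, all four models satisfy the standing assumption, so Theorems~\ref{th:flow} and~\ref{th:sgd} apply to them.

\medskip\noindent\textbf{Example 2: strong interactions in any dimension.} Take $\tilde b=0$, $\ell=0$ and a finite sum
$$
\tilde f(x,y)=\sum_jA_j\cos(k_j\cdot x+\vartheta_j)+\sum_jB_j\cos\bigl(k_j\cdot(x-y)\bigr),\qquad B_j\ge0,\quad|A_j|+2B_j\le\rho_j .
$$
Assumption (A) holds. One may take for $\rho_j$ any multiple of $1/(j\log^2(j+1))$. The constants of Theorem~\ref{th:free} are then the same for all dimensions, all numbers of terms and all frequencies.

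\medskip\noindent\textbf{Example 3: monotonicity cannot be dropped.} Take $d=1$, $\tilde b=0$, $\ell=0$ and
$$
G(x,y)=2\tilde f(x,y)=-\frac18\sum_{1\le|k|\le K}k^2e^{\ii k(x-y)} .
$$
Then $J(0)=0$ and $J'(0)=0$, and \eqref{fo:hess} gives $J''(0)[g,g]\ge\frac18\|g'\|_2^2$. So $h=0$ is a nondegenerate local minimum for every network \eqref{fo:network}, and the flow started there does not move. Now take $h=K^2\cos x$. Then $\cI(h)=-\int h''\nu_h\le K^2$. The second moment of $\nu_h$ around $0$ is $O(K^{-2})$, so $\int\cos(kx)\nu_h\ge\frac12$ for $|k|\le cK$. Hence $J(h)\le K^2/8-c'K^3$, which is negative for large $K$.

\section{Conclusion}

For monotone ergodic mean field control, we proved that stochastic gradient descent on the loss of Carmona and Lauri\`ere finds the optimal feedback. At infinite width, the training time is bounded in terms of the oscillation of the cost alone. Under a summability condition on the data, the width and the number of samples are also independent of the dimension, and the total work is linear in it.

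These results have limits. Only the output weights are trained. The constants of Theorem~\ref{th:sgd} depend on the dimension. Theorem~\ref{th:free} uses the frequencies of the cost and a warm-up, and does not cover local interactions. Our dimension-free constants also grow very quickly with the size of the data. We do not know whether the warm-up can be omitted for the random network, or whether the double exponential in \eqref{fo:rate} is necessary.

\end{document}
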